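\documentclass[10pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{A Short Proof of $\Pi^p_2$-Completeness for\\
Query Answering over Globally Preferred Repairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Staworko and Chomicki proved that, for a fixed set of four functional
dependencies and a fixed one-atom ground query, consistent query answering
over globally preferred repairs is $\Pi^p_2$-complete. We give a short proof
that needs two dependencies and three attributes. Every tuple of the
constructed database is a clause or a literal, and the priority has a single
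rule: a clause is dominated by its literals. The reduction streamlines one
that Kimelfeld, Livshits, and Peterfreund designed for a different problem,
the uniqueness of the preferred repair. Unlike theirs, it produces transitive
priorities.
\end{abstract}

\section{Introduction}

A database that violates its integrity constraints can usually be repaired in
many ways, and a \emph{consistent answer} is one on which all the repairs
agree \cite{ABC99}. Staworko and Chomicki \cite{SC05} allow the user to say
which of two conflicting tuples is better. A repair is then discarded if it
can be exchanged for another so that every lost tuple is outranked by some
gained tuple. The repairs that remain are called \emph{globally preferred}, or
$g$-repairs.

\begin{example}\label{ex:order}
The relation in Table~\ref{tab:order} lists offers of office equipment. An
order must go to a single vendor and may include one model of each kind. There
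are three repairs, which we write as $\{p,s\}$, $\{u\}$, and $\{v\}$.
\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|}
\hline
Vendor & Kind & Model\\
\hline
0 & printer & $p$\\
0 & scanner & $s$\\
1 & combined & $u$\\
1 & combined & $v$\\
\hline
\end{tabular}
\caption{\label{tab:order} Offers of two vendors}
\end{table}
Suppose that $u$ is better than $p$ and $v$ is better than $s$. To discard
$\{p,s\}$ we would need both $u$ and $v$, and these exclude each other. Reading
$u$ as $x$ and $v$ as $\neg x$, we see that $\{p,s\}$ survives because
$x\land\neg x$ is unsatisfiable.
\end{example}

The main complexity theorem of \cite{SC05}, Theorem~4.4, states that for some
set of four functional dependencies and some one-atom ground query, deciding
whether the query holds in all $g$-repairs is $\Pi^p_2$-complete. We prove it
by making Example~\ref{ex:order} general: the repairs of one vendor are CNF
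formulas, those of the other are valuations, and preference is satisfaction.

The paper contains:
\begin{itemize}
\itemsep 0pt
\item A proof of the theorem for two dependencies over three attributes, for a
positive as well as a negated ground atom (Theorem~\ref{thm:main}). Its only
outside ingredient is the $\Pi^p_2$-hardness of $\forall\exists$ CNF formulas.
\item Two consequences: the co-NP-completeness of $g$-repair checking for the
same dependencies, and both results in the exact form given in \cite{SC05}
(Corollaries~\ref{cor:check} and~\ref{cor:original}).
\end{itemize}
The two dependencies and the layout of the database are taken from Kimelfeld,
Livshits, and Peterfreund \cite{KLP17}. Section~\ref{sec:related} separates
what we borrow from what we simplify.

\section{Basic notions and definitions}

We follow the framework of \cite{SC05}. A database $r$ is a finite set of
tuples of one relation $R$, whose values are names or natural numbers.

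\subsection{Inconsistency and repairs}

Let $F$ be a set of functional dependencies. Two tuples \emph{conflict} if, for
some $X\rightarrow Y$ in $F$, they agree on $X$ but not on $Y$. In particular,
$\varnothing\rightarrow A$ puts any two tuples with different values of $A$ in
conflict. A set of tuples is \emph{consistent} if no two of its members
conflict. The \emph{repairs} of $r$ are its maximal consistent subsets.

\subsection{Priorities and preferred repairs}

A \emph{priority} is an acyclic binary relation $\prec$ on $r$ that relates
only conflicting tuples. When $t\prec t'$, we say that $t'$ \emph{dominates}
$t$.

\begin{definition}[$g$-repair]
For repairs $r_1$ and $r_2$, write $r_1\ll r_2$ if each tuple of
$r_1\setminus r_2$ is dominated by some tuple of $r_2\setminus r_1$. A repair
$r_1$ is a \emph{$g$-repair} if there is no repair $r_2\neq r_1$ with
$r_1\ll r_2$.
\end{definition}

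\subsection{Consistent query answers}

For a fixed $F$ and a fixed closed first-order query $\varphi$, query answering
and repair checking are the membership problems of the sets
\begin{align*}
D_{F,\varphi}&=\{(r,\mathord\prec)\mid
  \text{$\varphi$ holds in every $g$-repair of $r$}\},\\
B_F&=\{(r,r',\mathord\prec)\mid \text{$r'$ is a $g$-repair of $r$}\}.
\end{align*}
Thus all our statements concern data complexity.

\section{Basic properties}

We work with the schema $R(A,B,C)$ and the dependencies of
Example~\ref{ex:order},
\[
F_0=\{\varnothing\rightarrow A,\; B\rightarrow C\}.
\]

\begin{fact}\label{fact:repairs}
The repairs of a non-empty database $r$ w.r.t.\ $F_0$ are exactly the sets
obtained as follows: choose a value $a$ of $A$ that occurs in $r$, and keep one
tuple $(a,b,c)\in r$ for every $b$ for which there is such a tuple.
\end{fact}

\begin{proof}
Distinct tuples that agree on $A$ and $B$ differ on $C$. So a set is consistent
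if and only if its tuples have a common value of $A$ and pairwise different
values of $B$. The maximal subsets of $r$ of this kind are those described.
\end{proof}

\section{Computational properties}

\subsection{Query answering}

Deciding the truth of a formula
\begin{equation}\label{eq:qbf}
\psi=\forall x_1,\ldots,x_n.\;\exists x_{n+1},\ldots,x_m.\;
c_1\land\ldots\land c_s,
\end{equation}
where the $c_k$ are clauses, is $\Pi^p_2$-complete \cite{St76,Wr76}. We regard
a clause as a set of literals, and we count the constant $\top$ (true) as a
literal. Literals and clauses are stored in the attribute $C$ as names.

\begin{theorem}\label{thm:main}
Let $\varphi$ be either $R(1,0,\top)$ or $\neg R(0,0,\{\top\})$. Then
$D_{F_0,\varphi}$ is $\Pi^p_2$-complete. It remains so for priorities that
contain no chain $t\prec t'\prec t''$, and hence for transitive priorities.
\end{theorem}

\begin{proof}
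A pair $(r,\prec)$ is in $D_{F_0,\varphi}$ if and only if for every repair
$r_1$ that falsifies $\varphi$ there is a repair $r_2\neq r_1$ with
$r_1\ll r_2$. Being a repair, $\varphi$, and $\ll$ can all be tested in
polynomial time, so the problem is in $\Pi^p_2$.

For hardness, take $\psi$ as in \eqref{eq:qbf}. Form groups $L_j$ of literals
and groups $K_i$ of clauses:
\begin{align*}
L_0&=\{\top\}, & L_j&=\{x_j,\neg x_j\}\quad(1\le j\le m),\\
K_i&=\big\{\{\ell\}\mid \ell\in L_i\big\}\quad(0\le i\le n), &
K_{n+k}&=\{c_k\}\quad(1\le k\le s).
\end{align*}
A \emph{valuation} picks one literal from each $L_j$, namely the true one. A
\emph{selection} picks one clause from each $K_i$. In other words, a selection
consists of $\{\top\}$, the clauses $c_1,\ldots,c_s$, and unit clauses that
give arbitrary values to $x_1,\ldots,x_n$. Therefore
\begin{equation}\label{eq:sel}
\text{$\psi$ is true}\iff\text{every selection is satisfiable.}
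\end{equation}

The database lists the groups, and the priority is membership:
\begin{gather*}
r_\psi=\{(0,i,c)\mid c\in K_i\}\;\cup\;\{(1,j,\ell)\mid \ell\in L_j\},\\
(0,i,c)\prec(1,j,\ell)\iff \ell\in c,
\end{gather*}
with no other pairs related. Both are computable in polynomial time. The
relation $\prec$ leads only from tuples with $A=0$ to tuples with $A=1$. So it
relates only conflicting tuples and contains no chain $t\prec t'\prec t''$; in
particular, it is a priority.

By Fact~\ref{fact:repairs}, the repairs of $r_\psi$ are the selections ($A=0$)
and the valuations ($A=1$). Since $K_0$ and $L_0$ are singletons, $\varphi$ is
false in every selection and true in every valuation. We compare a selection
$S$ with each of the other repairs.
\begin{itemize}
\itemsep 0pt
\item If $S'$ is another selection, then $S\setminus S'$ is non-empty and the
tuples of $S'$ dominate nothing. So $S\ll S'$ fails.
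\item If $V$ is a valuation, then $S$ and $V$ are disjoint. So $S\ll V$ says
that every clause of $S$ contains a literal of $V$, i.e., that $V$
satisfies~$S$.
\end{itemize}
Hence
\begin{equation}\label{eq:key}
\text{a selection is a $g$-repair}\iff\text{it is unsatisfiable.}
\end{equation}
Now $\varphi$ holds in all $g$-repairs if and only if no selection is a
$g$-repair. By \eqref{eq:key} and \eqref{eq:sel}, this happens if and only if
$\psi$ is true.
\end{proof}

\begin{example}
Table~\ref{tab:ex} shows $r_\psi$ for
$\psi=\forall x_1.\,\exists x_2.\,(x_1\lor x_2)\land(x_1\lor\neg x_2)$. There
are two selections. The one containing $\{x_1\}$ is discarded in favor of any
valuation containing $x_1$. The one containing $\{\neg x_1\}$ is unsatisfiable.
It is therefore a $g$-repair, and it witnesses that $\psi$ is false.
\begin{table}[ht]
\[
\begin{array}{|c|c|c|}
\hline A&B&C\\ \hline
0&0&\{\top\}\\
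0&1&\{x_1\}\\
0&1&\{\neg x_1\}\\
0&2&\{x_1,x_2\}\\
0&3&\{x_1,\neg x_2\}\\ \hline
\end{array}
\qquad
\begin{array}{|c|c|c|}
\hline A&B&C\\ \hline
1&0&\top\\
1&1&x_1\\
1&1&\neg x_1\\
1&2&x_2\\
1&2&\neg x_2\\ \hline
\end{array}
\]
\caption{\label{tab:ex} The clause tuples and the literal tuples of $r_\psi$}
\end{table}
\end{example}

\subsection{Repair checking}

\begin{corollary}\label{cor:check}
$B_{F_0}$ is co-NP-complete.
\end{corollary}

\begin{proof}
A repair $r'$ that is not a $g$-repair is exposed by a repair $r''\neq r'$ with
$r'\ll r''$, which gives membership. For hardness, use the construction above
with $n=0$. There is then just one selection, and by \eqref{eq:key} it is a
$g$-repair if and only if $c_1\land\ldots\land c_s$ is unsatisfiable.
\end{proof}

\subsection{The number of dependencies}

Padding with constant columns removes the empty left-hand side from $F_0$. It
also yields Theorems~4.4 and~4.3 of \cite{SC05} as they are stated there, with
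$k=4$ and $k=5$ respectively.

\begin{corollary}\label{cor:original}
Let $k\ge 2$ and let $F=\{A_1\rightarrow B_1,\ldots,A_k\rightarrow B_k\}$ over
$R(A_1,B_1,\ldots,A_k,B_k)$. Then $B_F$ is co-NP-complete, and $D_{F,\varphi}$
is $\Pi^p_2$-complete for some ground atom $\varphi$, as well as for some
negated ground atom $\varphi$.
\end{corollary}

\begin{proof}
The upper bounds are proved as before. For the lower bounds, replace every
tuple $(a,b,c)$, in the input and in the query, by $(0,a,b,c,0,\ldots,0)$. This
map is injective, and two tuples conflict w.r.t.\ $F_0$ exactly when their
images conflict w.r.t.\ $F$. So it preserves repairs, priorities, and $\ll$.
\end{proof}

In the other direction, neither the number of dependencies nor the arity in
Theorem~\ref{thm:main} can be lowered unless $\Pi^p_2=\text{co-NP}$. This
follows from a theorem of Fagin, Kimelfeld, and Kolaitis \cite{FKK15}, which is
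not used elsewhere in this paper: $B_F$ is in PTIME whenever $F$ is equivalent
to one functional dependency or to two key dependencies.

\begin{proposition}
If $F$ consists of one dependency, or if $R$ has at most two attributes, then
$D_{F,\varphi}$ is in co-NP for every closed first-order query $\varphi$.
\end{proposition}

\begin{proof}
Over one attribute, every $F$ is equivalent to a single dependency. Suppose the
attributes are $A$ and $B$. If $F$ implies $\varnothing\rightarrow A$ or
$\varnothing\rightarrow B$, it is equivalent to a single dependency with an
empty left-hand side. Otherwise it is equivalent to a subset of the two keys
$A\rightarrow B$ and $B\rightarrow A$. In all cases $B_F$ is in PTIME, so a
$g$-repair that falsifies $\varphi$ is a polynomially checkable certificate of
non-membership.
\end{proof}

\section{Related work}\label{sec:related}

The original proof \cite{SC05} already separates two classes of repairs by one
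dependency, lets a clause be dominated by its literals, and marks the classes
with the query tuples. We keep these ideas. In that proof, however, a clause
tuple also conflicts with tuples of universal variables in its own class.
Encoding this takes one dependency for each position in a clause. It also
creates ``non-strict'' repairs, which encode no valuation and have to be
eliminated by a separate argument. In our database every repair is a selection
or a valuation, so no such argument is needed. The journal version
\cite{SCM12} also uses four dependencies and two classes of repairs, one for
each quantifier block.

The closest work, and the simplest earlier route to the theorem that we know,
is that of Kimelfeld, Livshits, and Peterfreund \cite{KLP17}. They show that for
$F_0$ it is $\Pi^p_2$-complete to decide whether there is exactly one
$g$-repair. As we recall their reduction, it uses three values of $A$. The
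first carries the clauses and one copy of the universal variables, the second
carries all the variables, and the third carries a single extra tuple. There
are three priority rules: one matches the two copies of a universal variable,
one expresses the satisfaction of a clause, and one places the extra tuple
above the second class. Asking whether the extra tuple lies in every $g$-repair
gives the hardness of query answering.

Our reduction is a simplification of theirs and does not rest on a different
mechanism. There are two changes. First, the value of a universal variable is
treated as a unit clause. Matching the copies thereby becomes a case of
satisfaction, and $\ll$ needs no analysis by type of tuple. Second, the third
class of repairs disappears together with its priority rule. The query only
has to tell selections from valuations, so we never have to determine whether a
valuation is a $g$-repair. The second change also makes the priority
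transitive. Hardness for such priorities cannot be obtained through uniqueness
(unless $\text{PTIME}=\Pi^p_2$), because for them uniqueness is decidable in
polynomial time \cite{KLP17}.

Bienvenu and Bourgaux \cite{BB20} prove the analogous $\Pi^p_2$-hardness,
including the transitive case, when the conflicts come from a DL-Lite ontology
instead of functional dependencies. The statement of Corollary~\ref{cor:check}
is a case of the dichotomy for repair checking in \cite{FKK15}; we include it
because it follows from the same construction.

\section{Conclusions and future work}

We derived the $\Pi^p_2$-completeness of query answering over $g$-repairs, and
the co-NP-completeness of $g$-repair checking, from a single observation: over
$F_0$, a CNF formula can be stored as a repair that is globally preferred
exactly when the formula is unsatisfiable. Table~\ref{tab:summary} compares the
reductions.

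\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
 & Dependencies & Attributes & Kinds of repairs & Transitive $\prec$\\
\hline\hline
\cite{SC05} & 4 & 8 & 3 & no\\
\cite{KLP17} (uniqueness) & 2 & 3 & 3 & no\\
Theorem~\ref{thm:main} & 2 & 3 & 2 & yes\\
\hline
\end{tabular}
\caption{\label{tab:summary} Summary of the reductions}
\end{table}

Our construction relies on a dependency that puts every clause in conflict with
every literal, and it says nothing about schemas in BCNF. A natural next
question is whether query answering is $\Pi^p_2$-hard for every set of
dependencies for which $g$-repair checking is co-NP-hard.

\end{document}
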